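\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\bb}{\mathbf b}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Ups}{\Upsilon}

\title{A width hierarchy for exact ReLU realization\\ via fold forms and jet specialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that halving the width of a ReLU network can cost a fixed power of its depth. For every $W\ge2$ and all large $n$, there is a scalar function of two variables with an exact realization of width $2W+O(1)$ and depth $n$, for which every exact realization of width $W$ has depth $\Omega(n^{12/11}/W^4)$. The weights of the narrow network are arbitrary real numbers. In particular, the classes of fixed width and linear depth, in which the realization theorems for refinement iterates are stated, form an infinite hierarchy.

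The proof starts from a converse to cone switching. Near a point, a network can switch only combinations of affine forms that it has computed and that vanish at the point. A topological argument lets us move the weights into a ring of truncated polynomials, where many such forms are needed. A narrow network can then produce only a few of them in any short range of layers. For our examples, recomputing every stored value is optimal up to a factor depending only on $W$.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Daubechies et al.\ \cite{refinable} showed that the $n$-th iterate of a scalar binary refinement operator, applied to a compactly supported continuous piecewise linear (CPwL) seed, is the output of a ReLU network of fixed width and depth $O(n)$. Gantumur and Bolorkhuu reached the same conclusion for vector-valued affine refinement, first in one variable \cite{memory,fold} and then on lattices \cite{lattice}.

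In these theorems the width is independent of $n$, but it grows with the dimension of the cascade state. The binary construction of \cite{fold} doubles that dimension by reflection, and recovers the factor two under a symmetry assumption. It also uses a memory controller to escape a choice between storing intermediate values, which costs width, and recomputing them, which costs depth.

This raises a question about the network class itself. \emph{Does the value of the fixed width matter?} In a given input dimension there might be one universal width, to which every network of fixed width can be reduced at the price of a constant factor in depth. There is some evidence for this. A single real channel can hold any number of digits. Width $d+3$ suffices for every CPwL function on $[0,1]^d$ if the depth is unrestricted \cite{hanin}. Moreover, at any fixed width the number of parameters and the logarithm of the number of affine pieces are both $O(n)$, so comparing these quantities gives no obstruction.

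We show that there is no universal width, already in the plane. The idea comes from the cone switch of \cite{fold}, which selects between two branches because their difference vanishes at the fold. Conversely, in any network, the difference of two affine pieces meeting at a point is a combination of certain internally computed affine forms vanishing there. The coefficients are polynomials in the weights. We call these forms the \emph{fold forms} of the network.

Over $\R$ this says little, since the affine forms vanishing at a point of the plane span a space of dimension two. Over a ring in which division is unavailable, they may need arbitrarily many generators. A scalar function then behaves like a problem with many outputs, and the choice between storage and recomputation becomes unavoidable.

\subsection{Main results}

Let $\Ups_{W,L}(\ReLU;d,1)$ be the set of functions $\R^d\to\R$ realized by fully connected ReLU networks with at most $L$ hidden layers, each of width at most $W$.

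\begin{theorem}[Width hierarchy]\label{thm:main}
There is an absolute constant $C$ with the following property. For all integers $W\ge2$ and $n\ge CW^{45}$, there is a CPwL function $F:\R^2\to\R$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $F\in\Ups_{2W+C,\,n}(\ReLU;2,1)$, with rational weights and biases;
\item every ReLU network of width $W$, with arbitrary real weights and biases, that agrees with $F$ on $[0,1]^2$ has depth at least
\[
\frac{n^{12/11}}{CW^4};
\]
\item $F\in\Ups_{C,\,n^{12/11}}(\ReLU;2,1)$.
\end{enumerate}
\end{theorem}

The exponent does not depend on $W$. By (iii), it is exact for these functions whenever $W\ge C$ is fixed. The width may also grow with $n$. If $W\le n^{1/100}$, the wide network has $O(n^{1.02})$ parameters, while the narrow one needs $\Omega(n^{1.05})$ layers.

Let $\operatorname{Lin}_d(W)$ denote the class of sequences $(f_n)$ with $f_n\in\Ups_{W,O(n)}(\ReLU;d,1)$.

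\begin{corollary}[No universal width at linear depth]\label{cor:main}
For all $d\ge2$ and $W\ge2$, we have $\operatorname{Lin}_d(W)\subsetneq\operatorname{Lin}_d(2W+C)$.
\end{corollary}

Both statements are unconditional. They concern exact realization, and give no lower bound for approximation.

\subsection{Contribution and relation to earlier work}

Lu et al.\ \cite{lu} asked how much depth is needed to compensate for a loss of width. Vardi, Yehudai and Shamir \cite{vys} showed that a network of width $w$ and depth $n$ can be approximated, with high probability over the input, at width $O(d)$ and depth $\widetilde O(w^2n^2)$. Exact conversions to narrow networks appear in \cite{hanin,vys,stier}. Lower bounds valid for arbitrary real weights have been obtained by counting pieces \cite{telgarsky,lattice} and from linear independence over $\Q$ \cite{km}. At fixed width these bounds are linear in the depth of the given network. Superlinear tradeoffs between storage and recomputation are classical in pebbling models \cite{swamy}, where the intermediate values to be computed are prescribed.

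To our knowledge, Theorem~\ref{thm:main} is the first superlinear depth separation between arbitrarily large fixed widths for scalar functions in a fixed dimension. Its proof has three parts.

\begin{enumerate}[label=(\roman*)]
\item \emph{Fold forms.} We build a function whose vertices force the computation of many independent syzygies of three polynomials. That three polynomials can have complicated syzygies is well known \cite{bruns}; we use an explicit example.

\item \emph{Jet specialization.} Real weights may encode reciprocals and algebraic functions of the data. We show that, for a suitable choice of input digits, certain digit-dependent coefficients can nevertheless be treated as formal variables. The argument follows the topological method of Ben-Or \cite{benor}, applied to the knapsack hyperplanes of Dobkin and Lipton \cite{dl}.

\item \emph{Short windows.} We cut the network into ranges of layers and bound the progress made in each, as in the method of Borodin and Cook \cite{bc}. Since a real state has no bounded number of bits, we use its linear dimension instead. This step uses a hitting-set argument in the manner of \cite{hs}, and a lemma related to rank concentration \cite{ass}.
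\end{enumerate}

\subsection{Organization}

Section~\ref{sec:fold} defines fold forms. Section~\ref{sec:family} constructs the functions and their two realizations. Section~\ref{sec:jets} proves the specialization result, and Section~\ref{sec:lower} proves the depth lower bound. Section~\ref{sec:hierarchy} deduces the main results.

\section{Fold forms of a ReLU network}\label{sec:fold}

\subsection{Network conventions}

Put $\sigma(s)=\max\{s,0\}$ and $\clip(s)=\sigma(s)-\sigma(s-1)$. A planar network of width $W\ge2$ and depth $L\ge1$ computes
\[
h_0=\xi\in\R^2,\qquad h_j=\sigma(B_jh_{j-1}+d_j)\in\R^W\quad(1\le j\le L),
\]
and returns $B_{L+1}h_L+d_{L+1}$. Narrower layers are padded with zero neurons. We collect all weights and biases in a vector $\omega\in\R^S$, so that
\begin{equation}\label{eq:S}
S\le(L+1)W(W+1)\le3W^2L.
\end{equation}
A \emph{window} is a set of consecutive hidden layers.

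\subsection{Local linearization}

Fix a point $\xi^*\in\R^2$. Mark each hidden neuron by $+$, $-$ or $0$ according to the sign of its preactivation at $\xi^*$. Let $D_j$ be the diagonal matrix with entry $1$ at the neurons of layer $j$ marked $+$, and $0$ elsewhere. Define affine functions of $\xi$ by
\[
\hat h_0=\xi,\qquad \hat g_j=B_j\hat h_{j-1}+d_j,\qquad \hat h_j=D_j\hat g_j.
\]
The \emph{fold forms} at $\xi^*$ are the entries of $\hat g_1,\dots,\hat g_L$ that belong to neurons marked $0$. Once the marks are fixed, the coefficients of a fold form in layer $j$ are integer polynomials in $\omega$ of degree at most $j$.

\begin{lemma}[Fold forms]\label{lem:fold}
The fold forms at $\xi^*$ have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item They vanish at $\xi^*$.
\item Suppose that the network agrees with affine functions $f_1,f_2$ on two open sets whose closures contain $\xi^*$. Then
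\[
f_1-f_2=\sum_A\kappa_A(\omega)\,A,
\]
where $A$ runs over the fold forms, the $\kappa_A$ are integer polynomials, and each summand has degree at most $L+1$ in $\omega$.
\item A fold form in a window starting at layer $j_0+1$ can be written, identically in $\omega$, as
\[
A=\rho(\omega)\cdot(\hat h_{j_0},1),\qquad \rho\in\Z[\omega]^{W+1}.
\]
The vector $\rho$ depends only on the neuron, the window, and the marks inside the window. For $j_0=0$, the input is padded with zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
Induction gives $\hat h_j(\xi^*)=h_j(\xi^*)$, which proves (a). Unrolling the definition from layer $j_0$ proves (c).

For (b), note that neurons marked $+$ or $-$ keep their signs near $\xi^*$. Each of the two open sets therefore contains a nonempty open subset on which $h_j=D_j'(B_jh_{j-1}+d_j)$ for all $j$. Here $D_j'$ is a constant diagonal matrix with entries in $\{0,1\}$ that differs from $D_j$ only at neurons marked $0$. On this subset,
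\[
h_j-\hat h_j=D_j'B_j(h_{j-1}-\hat h_{j-1})+(D_j'-D_j)\hat g_j.
\]
Hence $f_i-(B_{L+1}\hat h_L+d_{L+1})$ is a combination of fold forms, in which a form from layer $j$ has a coefficient of degree at most $L+1-j$. Subtract the two expressions.
\end{proof}

\section{A planar family with stored products}\label{sec:family}

Fix integers $W\ge2$ and $m\ge W^4$, and set
\begin{equation}\label{eq:parameters}
w=W+2,\qquad M=wm+3,\qquad \ell=m^9,\qquad \nu=m^2\ell=m^{11}.
\end{equation}
All implied constants from now on are absolute.

\subsection{Three polynomials and their syzygies}

Consider the $M$ variables $x,y,z$ and $\lambda=(\lambda_{ij})$, where $1\le i\le w$ and $1\le j\le m$. For a vector $c=(c_1,\dots,c_w)$, put
\[
u_j=x+jz,\qquad v_j=y+jz,\qquad \varphi_j=\varphi_j(c,\lambda)=\sum_{i=1}^wc_i\lambda_{ij}.
\]
For an interval $I\subset\{1,\dots,m\}$, define
\[
U_I=\prod_{j\in I}u_j,\qquad V_I=\prod_{j\in I}v_j,\qquad
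G_I=\sum_{l\in I}\varphi_l\prod_{j\in I,\,j<l}v_j\prod_{j\in I,\,j>l}u_j.
\]
We omit the subscript for the full interval. The subscripts $\le k$ and $>k$ denote its two parts. Set
\begin{equation}\label{eq:ak}
\begin{gathered}
p=(V,U,G),\qquad a_*=(U,-V,0),\\
a_k=\bigl(-U_{\le k}G_{>k},\;-G_{\le k}V_{>k},\;U_{\le k}V_{>k}\bigr)\qquad(0\le k\le m).
\end{gathered}
\end{equation}
These triples are homogeneous of degree $m$. Since $G=V_{\le k}G_{>k}+G_{\le k}U_{>k}$, we have
\begin{equation}\label{eq:syzygy}
a_k\cdot p=0,\qquad a_*\cdot p=0.
\end{equation}

\begin{lemma}[Syzygies of low degree]\label{lem:syzygy}
Substitute $\varphi_j=\alpha_jz$, where $\alpha_1,\dots,\alpha_m\in\CC$ are linearly independent over $\Q$. Let $A\in\CC[x,y,z]^3$ be homogeneous of degree $e\le m$, with $A\cdot p=0$. If $e<m$, then $A=0$. If $e=m$, then
\[
A=\gamma_*a_*+\sum_{k=0}^m\gamma_ka_k,
\]
and the numbers $\gamma_*,\gamma_0,\dots,\gamma_m$ are determined by the restriction of $A$ to $z=0$.
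\end{lemma}

\begin{proof}
For $1\le i\le j\le m$, let $P_{ij}=(-i,-j,1)$. Both $U$ and $V$ vanish at $P_{ij}$. The value $G(P_{ij})$ is a combination of $\alpha_i,\dots,\alpha_j$ with nonzero integer coefficients, so it is nonzero. Thus the third component $R_0$ of $A$ vanishes at every $P_{ij}$.

Suppose that $k<m$ and that a form $R_k$ of degree $e-k$ vanishes at all $P_{ij}$ with $i>k$. Its restriction to $u_{k+1}=0$ is a binary form vanishing at $P_{k+1,j}$ for all $j>k$, and is therefore divisible by $V_{>k}$. Hence
\[
R_k=\gamma_kV_{>k}+u_{k+1}R_{k+1},
\]
where $\gamma_k$ has degree $e-m$; forms of negative degree are zero. The form $R_{k+1}$ vanishes at all $P_{ij}$ with $i>k+1$, because $V_{>k}$ vanishes there and $u_{k+1}$ does not. With $\gamma_m=R_m$, induction gives $R_0=\sum_k\gamma_kU_{\le k}V_{>k}$.

The triple $A-\sum_k\gamma_ka_k$ is orthogonal to $p$ and has third component zero. Since $U$ and $V$ are coprime, it equals $\gamma_*a_*$ with $\gamma_*$ of degree $e-m$. Finally, at $z=0$ we have $a_k=(0,0,x^ky^{m-k})$ and $a_*=(x^m,-y^m,0)$, and these triples are linearly independent.
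\end{proof}

\subsection{Digit-dependent coefficients}

List the variables $x,y,z,\lambda_{ij}$ as $q_1,\dots,q_M$, with the pairs $(i,j)$ in lexicographic order. Fix a parameter vector $t=(t_{\alpha e})\in(1,2)^{M(\ell+1)}$. A \emph{label} is a pair $\beta=(b,c)$ with
\[
b=(b_1,\dots,b_M)\in(\{0,1\}^\ell)^M,\qquad c\in\{2^\nu,\dots,2^{\nu+1}-1\}^w.
\]
The label assigns to the variables the values
\begin{equation}\label{eq:q}
q_\alpha(b_\alpha,t)=t_{\alpha0}+\sum_{e=1}^{\ell}b_{\alpha e}t_{\alpha e}.
\end{equation}
Write $p^\beta,a_k^\beta\in\R^3$ for the resulting values of \eqref{eq:ak}. Their entries are integer polynomials of degree at most $m$ in $t$.

Let $N_\beta$ be the integer whose $M\ell+w\nu$ binary digits are those of $b$, followed by those of the numbers $c_i-2^\nu$. On the square
\[
Q_\beta=[2N_\beta,2N_\beta+1]\times[0,1]
\]
we use the homogeneous coordinates $X=(X_1,X_2,X_3)=(\xi_1-2N_\beta,\xi_2,1)$. We study functions satisfying
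\begin{equation}\label{eq:F}
F(\xi)=\sum_{k=0}^m\sigma(a_k^\beta\cdot X)\qquad\text{for every label $\beta$ and all }\xi\in Q_\beta.
\end{equation}

\begin{lemma}[The vertex of a square]\label{lem:vertex}
The point $\xi_\beta$ with coordinates $X=(V/G,U/G,1)$ lies in the interior of $Q_\beta$. If $F$ satisfies \eqref{eq:F}, then each $a_k^\beta\cdot X$ is the difference of two affine pieces of $F$ adjacent to $\xi_\beta$.
\end{lemma}

\begin{proof}
All values \eqref{eq:q} lie in $(1,2\ell+2)$. Hence every $u_j$ and $v_j$ is below $(m+1)(2\ell+2)<2^\nu$, and every $\varphi_j$ is above $2^\nu$. It follows that $G\ge\varphi_mV/v_m>V>0$ and $G\ge\varphi_1U/u_1>U>0$.

By \eqref{eq:syzygy}, all lines $a_k^\beta\cdot X=0$ pass through $\xi_\beta$. They are distinct. Indeed, the ratio of the second component of $a_k$ to the third is $-G_{\le k}/U_{\le k}$, and this decreases strictly with $k$ because $G_{\le k}=u_kG_{\le k-1}+\varphi_kV_{\le k-1}$. Crossing one of these lines away from $\xi_\beta$ therefore switches exactly one term of \eqref{eq:F}.
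\end{proof}

\subsection{Realization by storage and by recomputation}

\begin{proposition}[Two realizations]\label{prop:upper}
There are absolute integers $C_0,C_1\ge1$ and a function $F_t:\R^2\to\R$ satisfying \eqref{eq:F} such that
\[
F_t\in\Ups_{2W+C_0,\;C_1Wm^{11}}(\ReLU;2,1)\cap\Ups_{C_0,\;C_1Wm^{12}}(\ReLU;2,1).
\]
The weights and biases are polynomials in $t$ with rational coefficients.
\end{proposition}

\begin{proof}
We describe a program on real registers. Each step uses a bounded number of affine operations and applications of $\sigma$, and so becomes a bounded number of layers. A register is carried by two neurons as $\sigma(s)-\sigma(-s)$. One neuron suffices if the register is nonnegative for every input.

Two elementary operations are needed. First, suppose that a register holds $s=2N+\eta$, with an integer $0\le N<2^e$ and $\eta\in[0,1]$. The leading digit of $N$ is $\delta=\clip(s-2^e+1)$, and subtracting $2^e\delta$ removes it. Digits can thus be read in order, at $O(1)$ steps each, until only $\eta$ remains.

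Second, for $\delta\in\{0,1\}$ and $0\le s\le R$, we have $\delta s=\sigma(s-R(1-\delta))$. A bounded nonnegative register can therefore be multiplied by $q_\alpha$ in $O(\ell)$ steps, or by $c_i$ in $O(\nu)$ steps, while the relevant digits are read. We take for $R$ an integer bounding all quantities below, on all squares and for all admissible $t$.

The program has three phases.
\begin{enumerate}[label=(\arabic*)]
\item Read the digits of $N_\beta$ to obtain $X_1$. While doing so, copy the digit strings for $x$, $y$, $z$, $\lambda$ and $c$ into five registers. Later passes read working copies of these registers.

\item In one pass through the digits of $c$, compute $c_iX_1$ and $c_iX_2$ for $i=1,\dots,w$. Store their images under $\sigma$ in $2w$ registers. On the squares, $\sigma$ does not change these values.

\item For each $k=0,\dots,m$, make one pass through the digits of $\lambda$, as follows. For each $i$, start from $(r_1,r_2,r_3,r_4)=(c_iX_1,c_iX_2,0,0)$, and for $j=1,\dots,m$ apply
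\[
\begin{aligned}
(r_1,r_2,r_3)&\leftarrow(u_jr_1,\;v_jr_2,\;u_jr_3+\lambda_{ij}r_2)&&\text{if }j\le k,\\
(r_1,r_3,r_4)&\leftarrow(v_jr_1,\;v_jr_3,\;u_jr_4+\lambda_{ij}r_1)&&\text{if }j>k.
\end{aligned}
\]
The final values of $r_3+r_4$, summed over $i$, give $G_{\le k}V_{>k}X_2+U_{\le k}G_{>k}X_1$. Subtract this from $U_{\le k}V_{>k}$, which takes $m$ further multiplications. Apply $\sigma$ and add the result to the output register.
\end{enumerate}

Let $F_t$ be the output on all of $\R^2$. It satisfies \eqref{eq:F}. The three phases take $O(M\ell+w\nu)$, $O(w\nu)$ and $O(wm^2\ell)$ steps, which is $O(Wm^{11})$ in total. Besides the $2w$ nonnegative stored values, only $O(1)$ registers are used. This gives the first realization.

For the second, repeat phase (2) for every $k$, producing the $i$-th pair just before phase (3) uses it and discarding it afterwards. The output is unchanged on $\R^2$. The program now has $O(1)$ registers and $O(Wm^{12})$ steps.
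\end{proof}

\section{Specialization of real weights}\label{sec:jets}

Let $T=\CC^{M(\ell+1)}$ be the complex parameter space. We show that a system of low-degree equations in relatively few unknowns cannot keep all the forms \eqref{eq:q} away from zero. The number of equations plays no role.

\subsection{Hyperplane sections}

We use resolution of singularities and two further standard facts. Cohomology has complex coefficients.

\emph{Milnor's bound} \cite{milnor}. A subset of $\R^a$ defined by any number of polynomial equations of degree at most $E$ has total Betti number at most $E(2E-1)^{a-1}$.

\emph{Residues.} For an irreducible complex variety $Z$, let $H^j(\CC(Z))$ be the direct limit of $H^j(O)$ over the nonempty Zariski open sets $O\subset Z$. A nonzero rational function $f$ defines a class $[f]$ of degree one, the pullback of the generator of $H^1(\CC\setminus\{0\})$. If $Z$ is smooth and $D\subset Z$ is a prime divisor, the Gysin sequence gives a linear map
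\[
\partial_D:H^j(\CC(Z))\to H^{j-1}(\CC(D));
\]
see \cite[\S6.1]{voisin}. It vanishes in degree zero and, with a suitable sign convention, satisfies
\begin{equation}\label{eq:residue}
\partial_D[f]=\ord_Df,\qquad
\partial_D(\zeta\cup[g])=(\partial_D\zeta)\cup[g|_D]\quad\text{if }\ord_Dg=0.
\end{equation}

\begin{lemma}[A large hyperplane section]\label{lem:section}
Let $Y\subset\CC^N=T\times\CC^{N-\dim T}$ be defined by equations of degree at most $E$, where $E\ge2$, and let $\pi$ be the projection to $T$. Suppose that integers $e\ge0$ and $r\ge1$ satisfy
\[
\dim\pi(Y)\ge\dim T-e,\qquad e+r+1\le\ell/2,\qquad r\ell>(4N+4)\log_2(2E).
\]
Fix $\alpha$. For $b\in\{0,1\}^\ell$, let $H_b\subset T$ be the kernel of the linear form $q_b=q_\alpha(b,\cdot)$. Then for some $b$,
\[
\dim(\pi(Y)\cap H_b)\ge\dim T-e-r.
\]
\end{lemma}

\begin{proof}
Suppose that no such $b$ exists. Let $\Lambda\subset T$ be a general affine subspace of dimension $e+r$, with projective closure $\overline\Lambda$. Then $\Lambda$ misses every $\pi(Y)\cap H_b$, and meets $\pi(Y)$ in dimension at least $r$. In particular, no $q_b$ has a zero on $Y_\Lambda=Y\cap\pi^{-1}(\Lambda)$.

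By generality, no $e+r+1$ linearly independent forms $q_b$ have a common zero on $\overline\Lambda$. A linear space of dimension $j$ contains at most $2^j$ vectors with entries in $\{0,1\}$, since it projects injectively onto some $j$ coordinates. Hence
\begin{equation}\label{eq:few}
\text{at most $2^{e+r}$ of the forms $q_b$ vanish at any point of $\overline\Lambda$.}
\end{equation}

Choose a component of $Y_\Lambda$ whose image has dimension at least $r$. Let $Z_0$ be a smooth projective model of it on which $\pi$ extends to a morphism $\pi_0:Z_0\to\overline\Lambda$.

Suppose that $j<r$ and that we have a smooth irreducible projective variety $Z_j$ with a morphism $\pi_j:Z_j\to\overline\Lambda$ whose image has dimension at least $r-j$. By \eqref{eq:few}, there are at least $2^{\ell-1}$ strings $b_{j+1}$ for which $q_{b_{j+1}}$ does not vanish identically on this image. For each of them, the zero divisor of $q_{b_{j+1}}$ on $Z_j$ maps onto a hyperplane section of the image. It therefore has a component $D_{j+1}$ whose image has dimension at least $r-j-1$. Let $Z_{j+1}$ be a resolution of $D_{j+1}$, with the induced morphism $\pi_{j+1}$.

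This produces at least $2^{(\ell-1)r}$ sequences $\bb=(b_1,\dots,b_r)$, each with a chain of divisors. For each sequence, choose a point $P_\bb\in\pi_r(Z_r)$. Choose a linear form $g$ on $\overline\Lambda$ that vanishes at none of these points, and put $Y'=Y_\Lambda\setminus\{g=0\}$. The functions $q_b/g$ are units on $Y'$, so they define classes
\[
\zeta_\bb=[q_{b_1}/g]\cup\dots\cup[q_{b_r}/g]\in H^r(Y').
\]
Restriction to $H^r(\CC(Z_0))$, followed by $\partial_{D_1},\dots,\partial_{D_r}$, gives a linear functional $\Res_\bb$ on $H^r(Y')$.

The function $q_{b_j}/g$ has order zero along $D_1,\dots,D_{j-1}$ and positive order along $D_j$. By \eqref{eq:residue}, we get $\Res_\bb(\zeta_\bb)\ne0$.

Now let $\bb'$ be another sequence, and suppose that $q_{b_j'}(P_\bb)\ne0$ for some $j$. Then $q_{b_j'}/g$ has order zero along the entire chain of $\bb$. By \eqref{eq:residue}, this factor can be pulled out of all $r$ residues. The remaining class has degree $r-1$, so $\Res_\bb(\zeta_{\bb'})=0$.

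The matrix $(\Res_\bb(\zeta_{\bb'}))$ thus has a nonzero diagonal and, by \eqref{eq:few}, at most $2^{(e+r)r}$ nonzero entries in each row. Repeatedly select an available index and discard the indices of all nonzero entries in its row. The selected indices give an invertible triangular submatrix. Therefore
\[
\dim H^r(Y')\ge2^{(\ell-1-e-r)r}\ge2^{\ell r/2}>(2E)^{2N+2}.
\]
On the other hand, adjoining the coordinate $1/g$ identifies $Y'$ with a subset of $\CC^{N+1}=\R^{2N+2}$ defined by equations of degree at most $E$. This contradicts Milnor's bound.
\end{proof}

\subsection{Passage to jets}

Let $\cA$ be the quotient of a complex polynomial ring by a proper monomial ideal of finite codimension. It is a local ring with nilpotent maximal ideal and residue field $\CC$.

\begin{proposition}[Jet specialization]\label{prop:jets}
Let the coordinates of $t\in T$ be algebraically independent over a field $\K\subset\CC$, and let $\omega\in\CC^S$ be arbitrary. Let $\varepsilon_1,\dots,\varepsilon_M\in\cA$ have coefficients in $\K$ and no constant term. Given $E\ge2$, set
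\[
N=M(\ell+1)+S\dim\cA,\qquad r=\bigl\lfloor(4N+4)\ell^{-1}\log_2(2E)\bigr\rfloor+1.
\]
If $Mr+1\le\ell/2$, then there are $b\in(\{0,1\}^\ell)^M$ and vectors $\tilde t,\tilde\omega$ with entries in $\cA$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $q_\alpha(b_\alpha,\tilde t)=\varepsilon_\alpha$ for all $\alpha$;
\item every integer polynomial of degree at most $E$ that vanishes at $(t,\omega)$ also vanishes at $(\tilde t,\tilde\omega)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $t'\in T$, let $t'+\varepsilon$ be obtained by adding $\varepsilon_\alpha$ to the coordinate $t'_{\alpha0}$ for every $\alpha$. Let $Y\subset T\times\cA^S\cong\CC^N$ consist of the pairs $(t',\omega')$ such that all polynomials in (b) vanish at $(t'+\varepsilon,\omega')$. In the monomial basis of $\cA$, these are equations of degree at most $E$ over $\K$.

We claim that $t\in\pi(Y)$. Extend the coordinates of $t$ by a tuple $\chi$ to a transcendence basis of $\K(t,\omega)$ over $\K$. The assignments $t\mapsto t+\varepsilon$ and $\chi\mapsto\chi$ define a homomorphism $\K(t,\chi)\to\cA$, since elements with nonzero residue are units. Its reduction to $\CC$ is the inclusion.

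A primitive element of $\K(t,\omega)$ over $\K(t,\chi)$ is a simple root of its minimal polynomial. By Hensel's lemma, it lifts to a root in $\cA$ of the image of that polynomial. The homomorphism therefore extends to $\K(t,\omega)$, and the image of $\omega$ gives a point of $Y$ above $t$.

The set $\pi(Y)$ is constructible over $\K$ and contains a point generic over $\K$. Hence it is dense in $T$. Apply Lemma~\ref{lem:section} successively for $\alpha=1,\dots,M$, with $e=(\alpha-1)r$, each time adding the chosen linear equation to $Y$. The final projection has dimension at least $\dim T-Mr>0$. So there is a point $(t',\omega')\in Y$ with $q_\alpha(b_\alpha,t')=0$ for all $\alpha$. Take $\tilde t=t'+\varepsilon$ and $\tilde\omega=\omega'$.
\end{proof}

\section{The depth of narrow realizations}\label{sec:lower}

\subsection{Relations with few coefficients}

The next lemma is where the number $w$ of pairs of stored products enters the lower bound.

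\begin{lemma}[Few coefficients rarely give a relation]\label{lem:relations}
Let $\Theta\subset\CC[\lambda]$ be a linear subspace with $1\le\dim\Theta\le w$. For $c\in\CC^w$, define
\[
\Psi_c:\Theta^{m+1}\to\CC[\lambda],\qquad
\Psi_c(\eta_0,\dots,\eta_m)=\eta_0+\sum_{j=1}^m\eta_j\varphi_j(c,\lambda).
\]
There is a nonzero polynomial in $c$, of degree at most $w(m+1)$, that vanishes whenever $\Psi_c$ is not injective.
\end{lemma}

\begin{proof}
The matrix of $\Psi_c$ is affine in $c$ and has at most $w(m+1)$ columns. It suffices to find one $c$ for which $\Psi_c$ is injective, and to take a maximal minor that is nonzero there.

Let $\theta_1,\dots,\theta_e$ be a basis of $\Theta$, and write $\lambda_i=(\lambda_{i1},\dots,\lambda_{im})$. For $0\le i\le w$, put $K_i=\CC(\lambda_{i+1},\dots,\lambda_w)$. Let $\mathcal R_i\subset K_i^e$ be the space of linear relations among $\theta_1,\dots,\theta_e$ over $K_i$.

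The dimensions of these spaces decrease weakly from $e-1<w$ to $0$. Hence $\dim\mathcal R_{i-1}=\dim\mathcal R_i$ for some $i$. For this $i$, the space $\mathcal R_{i-1}$ is spanned by $\mathcal R_i$, so both are defined by the same linear equations over $K_i$.

A relation with entries in $\CC[\lambda_i]$ belongs to $\mathcal R_{i-1}$ and satisfies these equations. Comparing monomials in $\lambda_i$, we see that each of its coefficient vectors lies in $\mathcal R_i\cap\CC^e=\{0\}$. Thus $\theta_1,\dots,\theta_e$ are linearly independent over $\CC[\lambda_i]$. If $c$ is the $i$-th unit vector, then $\varphi_j=\lambda_{ij}$, and $\Psi_c$ is injective.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Depth at width $W$]\label{thm:lower}
There is an absolute constant $m_0$ with the following property. Let $m\ge\max\{m_0,W^4\}$, and let the coordinates of $t$ be algebraically independent over $\Q$. Then every ReLU network of width $W$ whose output satisfies \eqref{eq:F} has depth
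\[
L>\frac{m^{12}}{16W^2}.
\]
\end{theorem}

\begin{proof}
Suppose that such a network has depth $L\le m\nu/(16W^2)$ and weights $\omega\in\R^S$. By \eqref{eq:S}, we have $S\le m^3\ell$. Put $E=m^3\ell$, so that $E\ge L+m$.

\medskip\noindent\emph{Step 1: polynomial identities.}
For each label $\beta$, mark the neurons at the vertex $\xi_\beta$. Identify each fold form with its triple of coefficients in the coordinates $X$ of $Q_\beta$. Since $N_\beta$ is an integer, these coefficients are still integer polynomials in $\omega$. Lemmas~\ref{lem:fold} and~\ref{lem:vertex} give
\begin{equation}\label{eq:identities}
A\cdot p^\beta=0\quad\text{for each fold form }A,\qquad
a_k^\beta=\sum_A\kappa_{k,A}\,A\quad(0\le k\le m).
\end{equation}
These are integer polynomial equations of degree at most $E$, satisfied by $(t,\omega)$. From now on the marks, and hence these polynomials, are fixed for all labels.

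\medskip\noindent\emph{Step 2: specialization.}
Let $J=w^2(m+2)+1$. Choose points $\lambda^{(1)},\dots,\lambda^{(J)}\in\CC^{wm}$ whose coordinates are algebraically independent over $\Q(t)$. Let $\K$ be the field that these coordinates generate over $\Q$. Then the coordinates of $t$ are algebraically independent over $\K$.

Let $\cA$ be the quotient of $\CC[x,y,z_1,\dots,z_J]$ by the products $z_sz_{s'}$ with $s\ne s'$ and by all monomials of degree $2m+1$. Prescribe for the variables $x,y,z,\lambda_{ij}$ the respective values
\begin{equation}\label{eq:values}
x,\qquad y,\qquad \sum_sz_s,\qquad \sum_s\lambda_{ij}^{(s)}z_s.
\end{equation}
We have $\dim\cA\le J(2m+1)^3=O(W^2m^4)$. In Proposition~\ref{prop:jets}, this gives $N=O(W^2m^7\ell)$ and
\[
Mr=O(W^3m^8\log m)=O(m^{35/4}\log m).
\]
Since $\ell=m^9$, the proposition applies when $m_0$ is large.

Fix the resulting string $b$, and evaluate all polynomials at $(\tilde t,\tilde\omega)$. For every label $(b,c)$, the fold forms become elements of $\cA^3$, and \eqref{eq:identities} still holds. The triples $p$ and $a_k$ are now given by \eqref{eq:ak} with the values \eqref{eq:values}. The same specialized weights serve for all $c$.

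\medskip\noindent\emph{Step 3: leading terms.}
Fix $c$ and $s$. Setting $z_s=z$, and $z_{s'}=0$ for $s'\ne s$, maps $\cA$ onto $\CC[x,y,z]/(x,y,z)^{2m+1}$. It sends $\varphi_j$ to $\varphi_j(c,\lambda^{(s)})z$. The $m$ numbers $\varphi_j(c,\lambda^{(s)})$ are linearly independent over $\Q$.

Since $p$ is homogeneous of degree $m$, every homogeneous component of degree at most $m$ of the image of a fold form $A$ is an exact syzygy of $p$. By Lemma~\ref{lem:syzygy}, this image is
\begin{equation}\label{eq:leading}
\gamma_*(A)\,a_*+\sum_{k=0}^m\gamma_k(A)\,a_k+(\text{terms of degree greater than }m).
\end{equation}
The coefficients are determined by setting all of $z_1,\dots,z_J$ to zero in $A$. They are therefore independent of $s$.

Put $\gamma(A)=(\gamma_0(A),\dots,\gamma_m(A))$. Taking terms of degree $m$ in the second identity of \eqref{eq:identities} shows that, for each $c$, the vectors $\gamma(A)$ span $\CC^{m+1}$.

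\medskip\noindent\emph{Step 4: a common window.}
Let $h=\lfloor\nu/(4W)\rfloor$. We have $h\ge\nu/(8W)$ and $\lfloor m/(W+1)\rfloor\ge m/(2W)$. The hidden layers can thus be partitioned into at most $m/(W+1)$ windows, each of length at most $h$.

For each $c$, some window contains $w=W+2$ fold forms with linearly independent vectors $\gamma(A)$. Otherwise these vectors would span at most $m$ dimensions in total. Select such forms $A_1^c,\dots,A_w^c$, listed in a fixed order of the neurons.

Record the window, and record for each of its neurons whether it is marked $+$, marked $-$, marked $0$ and selected, or marked $0$ and not selected. There are at most $m4^{Wh}\le m2^{\nu/2}$ records. Hence one record is shared by a set $\cC$ of vectors $c$ with
\begin{equation}\label{eq:dense}
\frac{|\cC|}{2^{w\nu}}\ge\frac1{m\,2^{\nu/2}}.
\end{equation}
By Lemma~\ref{lem:fold}(c), there are row vectors $\rho_1,\dots,\rho_w\in\cA^{W+1}$, independent of $c$, and matrices $Z^c\in\cA^{(W+1)\times3}$, such that
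\begin{equation}\label{eq:rows}
A_i^c=\rho_iZ^c\qquad(1\le i\le w,\ c\in\cC).
\end{equation}

\medskip\noindent\emph{Step 5: a common relation.}
For $c\in\cC$, define vectors in $\CC^w$ by
\[
\Gamma_*^c=\bigl(\gamma_*(A_i^c)\bigr)_{i=1}^w,\qquad
\Gamma_j^c=\Bigl(\sum_{k=j}^m\gamma_k(A_i^c)\Bigr)_{i=1}^w\quad(0\le j\le m).
\]
The vectors $\Gamma_0^c,\dots,\Gamma_m^c$ span $\CC^w$, because the $\gamma(A_i^c)$ are linearly independent. Put
\[
\Phi^c(\lambda)=\Gamma_*^c+\sum_{j=1}^m\frac{\varphi_j(c,\lambda)}{j}\,\Gamma_j^c.
\]

Fix $s$, and follow the substitution of Step 3 by $x=y=0$. This maps $\cA$ to $\CC[z]/(z^{2m+1})$. Lift the images of the $\rho_i$ to $\CC[z]^{W+1}$. Since $w>W+1$, the lifts satisfy a nontrivial relation with coefficients $\vartheta_i\in\CC[z]$. After dividing by a power of $z$, we may assume that $\vartheta(0)\ne0$. By \eqref{eq:rows}, the image of $\sum_i\vartheta_iA_i^c$ is zero for every $c\in\cC$.

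Under this substitution $u_j=v_j=jz$. Writing $\alpha_j=\varphi_j(c,\lambda^{(s)})$, we get
\[
a_*=m!\,z^m\,(1,-1,0),\qquad
a_k=m!\,z^m\Bigl(-\sum_{j>k}\frac{\alpha_j}j,\;-\sum_{j\le k}\frac{\alpha_j}j,\;1\Bigr).
\]
Use \eqref{eq:leading} and take the coefficient of $z^m$ in the third and second components of the relation. This gives
\[
\vartheta(0)\cdot\Gamma_0^c=0,\qquad \vartheta(0)\cdot\Phi^c(\lambda^{(s)})=0\qquad(c\in\cC).
\]
Consequently, every $w\times w$ determinant whose columns are chosen among the vectors $\Gamma_0^c$ and $\Phi^c(\lambda)$, $c\in\cC$, vanishes at all the points $\lambda^{(s)}$.

Such a determinant is a polynomial in $\lambda$. Its coefficients lie in a field generated over $\Q$ by at most $w^2(m+2)=J-1$ numbers, since the vectors $c$ are integral. If the polynomial were nonzero, adjoining the $J$ points $\lambda^{(s)}$ to this field would give transcendence degree at most
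\[
J-1+J(wm-1)<Jwm.
\]
This contradicts the algebraic independence of their coordinates.

All these determinants therefore vanish identically, and the columns span a proper subspace of $\CC(\lambda)^w$. Hence there is a nonzero $\theta\in\CC[\lambda]^w$ with
\begin{equation}\label{eq:theta}
\theta\cdot\Gamma_0^c=0,\qquad \theta\cdot\Phi^c=0\qquad\text{for all }c\in\cC.
\end{equation}

\medskip\noindent\emph{Step 6: counting.}
Let $\Theta$ be the complex span of the entries of $\theta$. For $c\in\cC$, set $\eta_0=\theta\cdot\Gamma_*^c$ and $\eta_j=\theta\cdot\Gamma_j^c/j$ for $1\le j\le m$. These elements lie in $\Theta$. They are not all zero, since otherwise \eqref{eq:theta} would make $\theta$ orthogonal to the spanning set $\Gamma_0^c,\dots,\Gamma_m^c$. The second equation of \eqref{eq:theta} says that $\Psi_c(\eta)=0$.

By Lemma~\ref{lem:relations}, a nonzero polynomial of degree at most $w(m+1)$ vanishes on $\cC$. A nonzero polynomial of degree $\delta$ vanishes on at most a fraction $\delta/|I|$ of a grid $I^w$ \cite{schwartz}. Together with \eqref{eq:dense}, this yields
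\[
2^{\nu/2}\le wm(m+1).
\]
This is false, since $\nu=m^{11}$ and $w\le m$.
\end{proof}

\section{The width hierarchy}\label{sec:hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lfloor(n/(C_1W))^{1/11}\rfloor$. If $C$ is large, then $n\ge CW^{45}$ implies $m\ge\max\{m_0,W^4\}$.

Consider the set of $t\in(1,2)^{M(\ell+1)}$ for which some network of width $W$ and depth at most $m^{12}/(16W^2)$ satisfies \eqref{eq:F}. By the Tarski--Seidenberg theorem, this set is semialgebraic. By Theorem~\ref{thm:lower}, it contains no point with algebraically independent coordinates, so its interior is empty. A semialgebraic set with empty interior is nowhere dense. We may therefore choose a rational $t\in(1,2)^{M(\ell+1)}$ outside it.

Set $F(\xi_1,\xi_2)=F_t(2^{M\ell+w\nu+1}\xi_1,\xi_2)$. This rescaling brings all the squares $Q_\beta$ into $[0,1]^2$, and changes neither width nor depth. Since $C_1Wm^{11}\le n$ and $C_1Wm^{12}\le nm\le n^{12/11}$, Proposition~\ref{prop:upper} gives (i) and (iii). By the choice of $t$, a network as in (ii) has depth greater than
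\[
\frac{m^{12}}{16W^2}\ge\frac{1}{2^{16}W^2}\Bigl(\frac n{C_1W}\Bigr)^{12/11}\ge\frac{n^{12/11}}{CW^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For large $n$, let $f_n$ be the function of Theorem~\ref{thm:main}, applied to the first two coordinates of $\R^d$. Put $f_n=0$ for the remaining $n$. By (i), the sequence lies in $\operatorname{Lin}_d(2W+C)$. A realization of $f_n$ restricts to a planar realization of the same width and depth. By (ii), the sequence does not lie in $\operatorname{Lin}_d(W)$.
\end{proof}

\section{Conclusions}

In two or more variables, the constant in ``fixed width and linear depth'' cannot be made universal. A factor of about two in width can be worth a fixed power of the depth, even against networks with unrestricted real weights. For the functions constructed here, a network of width $W$ can do no better, up to a factor polynomial in $W$, than to recompute the stored products each time they are needed.

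Three questions remain. Our examples are built from digit-driven matrix products but are not refinement iterates, and the proof does not decide whether refinement iterates admit a mask-independent width at linear depth. The argument needs a vertex where many folds meet, so it says nothing about one input variable. Finally, the exponent $12/11$ reflects the cost of the specialization step, and we have not determined the worst-case cost of halving the width.

\end{document}
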